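# Signed-Table Graph Search: Optimal Merging of Continuous States under $k$-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo graph search saves simulations by merging repeated states. In a continuous space of dimension $d$, merging the states of each grid cell gives accuracy $\varepsilon$ after about $\varepsilon^{-(d+2)}$ simulator calls. We determine how much of this cost is removed by randomness in the dynamics. Consider Lipschitz discounted MDPs in which every transition gives mass $O(u^k)$ to every cube of side $u$. We introduce Signed-Table Graph Search (STGS), which estimates the optimal root value with $\varepsilon^{-p(d,k)-o(1)}$ calls, where
$$p(d,k)=\max\Big\{d+2-k,\ \min\big\{d-\tfrac k3,\ \tfrac{3d}2-k\big\}\Big\}.$$
The bound holds for every discount factor and number of actions. It requires neither transition densities nor continuity in total variation. For every $k<d$ we prove that no smaller exponent is valid throughout this class. Planners that cannot compare states admit no finite exponent valid throughout the class.

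## 1 Introduction

Monte-Carlo planning estimates the value of one state from simulated transitions. Tree methods such as sparse sampling [12] treat every simulated history as a new node. Graph methods let different histories share their samples [15].

Tran, Mai, Ta and Dam [21] analyze graph search in stochastic MDPs with finite successor sets. Their depth-augmented algorithm keeps the $n^{-1/2}$ rate of its tree counterpart. Two questions remain after their work. First, their sample-sharing theorem compares two representations of the same trajectories, so it does not say how many calls merging saves. Second, exact repetitions disappear in continuous spaces, and they leave approximate merging as future work.

For Lipschitz MDPs on $[0,1]^d$, a grid combined with a tabular planner [1] has accuracy exponent $d+2$. Belomestny [5] recently settled two extreme kinds of noise. If the transition law is uniformly continuous in total variation, the exponent is $2$. If it contains a moving atom, the exponent approaches $d+2$ as the number of actions grows.

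Many systems lie between these extremes. When noise perturbs velocities but not positions, there are no atoms, yet nearby states have mutually singular successor laws. To our knowledge, no exponent below $d+2$ that holds for all action sets and discounts was known for such systems.

**Contributions.**

1. We introduce **STGS**. Its transposition table stores in each cell the sign of the prediction error of the last parent that reached the cell. An entry therefore costs one simulator call.
2. We prove that STGS attains the exponent $p(d,k)$ (Theorem 1). For $k>2$ it makes polynomially fewer calls than an $\varepsilon$-grid has cells.
3. We prove a matching lower bound for all adaptive planners and every $k<d$ (Theorem 2).
4. We show that the exponent of tree planners is unbounded on the same class (Theorem 3). This separates graph search from tree search at the level of algorithms.

## 2 Preliminaries

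### 2.1 Markov Decision Process

The state space is $[0,1]^d$ with the maximum norm. There are $K$ actions, and the discount is $\gamma\in(0,1)$. A simulator call at any pair $(s,a)$ returns a fresh successor from $P_{s,a}$ and a reward in $[0,1]$ with mean $r(s,a)$. The optimal value $V^\star$ is the fixed point of
$$(\mathcal BV)(s)=\max_a\{r(s,a)+\gamma P_{s,a}V\}.$$

### 2.2 Noise Dimension and Sample Complexity

**Assumption 1.** Fix real numbers $0\le k\le d$ and $L\ge1$. For all $s,s',a$:

- **(A-Lip)** $|r(s,a)-r(s',a)|\le\|s-s'\|$ and $W_1(P_{s,a},P_{s',a})\le\|s-s'\|$, where $W_1$ is the Wasserstein distance.
- **(A-Noise)** $P_{s,a}$ gives mass at most $Lu^k$ to every cube of side $u>0$.

Condition (A-Lip) is the one used in [4, 5]. Condition (A-Noise) is empty for $k=0$. For integer $k$, it holds for dynamics $s'=f(s,a)+G(s,a)Z$ when $Z\in\mathbb R^k$ has a bounded density and the $k$ singular values of $G$ are bounded below.

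Let $N(\varepsilon)$ be the least budget with which some planner estimates $V^\star(s_0)$ within $\varepsilon$, with probability at least $9/10$, for every such MDP and root $s_0$. The planner knows $d,k,K,\gamma,L$. These parameters stay fixed as $\varepsilon\to0$, and $\widetilde O$ hides constants and powers of $\log(1/\varepsilon)$.

### 2.3 Estimation Framework

STGS represents value functions by formulas and estimates them on demand.

**Definition 1 (Price).** A function has *price* $v\ge1$ if, at every argument and for every $u\in(0,1]$, it can be estimated with root-mean-square error at most $u$ using $vu^{-2}\log^c(1/(u\varepsilon))$ calls. Here $c$ is independent of $u$ and $\varepsilon$.

**Lemma 1 (Closure).** The following operations preserve the price, after an increase of $c$:

(a) applying a map that is $O(1)$-Lipschitz in the maximum norm to $O(\log(1/\varepsilon))$ functions;

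(b) passing from $f$ to $(s,a)\mapsto P_{s,a}f$, when $\|f\|_\infty=O(1)$.

Part (b) is the standard multilevel Monte-Carlo estimate [10].

## 3 Signed-Table Graph Search

For the algorithm and its analysis, multiply the rewards by $1-\gamma$. This changes $\varepsilon$ by a constant factor. Then $\mathcal B$ preserves the 1-Lipschitz functions with values in $[0,1]$, so $V^\star$ is such a function. The upper bound uses (A-Lip) only through this fact.

Fix $\xi>0$ with $1/\xi$ an integer, and set
$$A=\varepsilon^{-\xi},\quad \eta=A^{-2},\quad \kappa=\frac\eta{100},\quad \ell=d\Big(\frac1\xi+3\Big),\quad \eta'=6K^\ell\eta,\quad t=\max\Big\{\frac k3,\,k-\frac d2\Big\}.$$
Note that $p(d,k)=\max\{d+2-k,\ d-t\}$ and $t\le k/2$.

### 3.1 Search Graph Construction

There are $1/\xi+1$ stages. Stage $i$ receives a function $U$ within $\delta=A^{1-i}$ of $V^\star$ and reduces its error by a factor $A$. Initially $U=0$.

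The stage merges states into dyadic cells of side $h\in(\eta\delta/2,\eta\delta]$. A *row* $x$ is a cell–action pair. It is simulated at the centre of the cell, and $P_x$ denotes the law of the successor's cell. There are $S=h^{-d}$ cells, and
$$P_x(y)\le1/B,\qquad B=\max\{1,h^{-k}/L\}\le S .$$
Let $\mathcal B_h$ be the Bellman operator of this finite MDP. The grids are nested, so $U$ is constant on cells. A *table* is a sparse function $F$ on cells, stored in a hash map.

### 3.2 Analyzing the Merging Trade-off

The following calculation explains the exponent, ignoring powers of $A$. A table with $M$ writes needs entries of size $\theta=S/M$. Reading it at a random successor has variance at most $\theta^2\min\{1,M/B\}$. We will show that only $S/B$ rows need accurate estimates. The cost is therefore about
$$M+\frac SB\Big(h^{-2}+\theta^2\min\{1,M/B\}\Big).$$
The choice $\theta=h^{-t}$ gives $h^{-p(d,k)}$.

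**Table 1.** The regimes of the exponent.

| Range | $p(d,k)$ | Saving per dimension of noise |
|---|---|---|
| $k\le3$ or $d\le4$ | $d+2-k$ | $1$ |
| $d>4$ and $3\le k\le3d/4$ | $d-k/3$ | $1/3$ |
| $d>4$ and $k\ge3d/4$ | $3d/2-k$ | $1$ |

### 3.3 The Four Steps of STGS

A stage starts with $W=U$ and repeats the steps below $H=\lceil\log(1/\eta)/(1-\gamma)\rceil$ times. In each repetition put $g=(W-U)/(2\delta)$, which takes values in $[-1,1]$. A *probe* is a fresh estimate of $g(y)$, $P_xg$ or $P_xF$ with root-mean-square error at most $\kappa/2$.

**Step 1: Selection of anchors.** Make each row an *anchor* independently with probability
$$q=\min\Big\{1,\ \frac{8A\log(4SK)\log(2S/\varepsilon)}{B\eta'}\Big\}.$$
Abort if there are more than $2qSK$ anchors. For each anchor $x$ and each $0\le j<\ell$, define a *test distribution* $\mathcal D_{x,j}$ on rows. To sample it, draw a cell from $P_x$, follow $j$ uniformly random actions, and pair the resulting cell with a uniformly random action.

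**Step 2: Fitting one table.** This subroutine receives a distribution $\mathcal D$ on rows. If $B<\kappa^{-4}$, it probes $g$ at every cell and returns the results clipped to $[-1,1]$.

Otherwise, let $\theta$ be the point of $[1/\kappa,\kappa\sqrt B]$ nearest to $h^{-t}$. Put $w=\lfloor\kappa B/\theta\rfloor$ and $n=\lceil S/(\kappa\theta w)\rceil$. Start from $F=0$ and perform $n$ rounds:

1. Draw $x\sim\mathcal D$. Use two probes to estimate $P_x(g-F)$, and let $\sigma\in\{\pm1\}$ be the sign of the estimate.
2. Repeat $w$ times: draw $y\sim P_x$ and overwrite $F(y)\leftarrow\theta\sigma$.

Return the table as it stood at the start of a uniformly random round.

**Step 3: Aggregation.** Give every test distribution weight one. Perform $R$ rounds, where $R$ is odd and a sufficiently large constant multiple of $\log(1/\varepsilon)$.

In round $l$, apply Step 2 to the weighted mixture of the test distributions, obtaining $F_l$. Let $\psi_l(x)$ be $P_xF_l$ clipped to $[-1,1]$. For each test distribution $\mathcal D$, estimate $\mathbb E_{x\sim\mathcal D}|\psi_l(x)-P_xg|$ from $\widetilde O(\eta^{-2})$ rows, using probes clipped to $[-1,1]$. If the estimate exceeds $2\eta$, *flag* $\mathcal D$ and double its weight.

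Finally, put $\Phi=\operatorname{median}(\psi_1,\dots,\psi_R)$.

**Step 4: Backup.** Replace $W$ by
$$W(s)=\operatorname{clip}_{[U(s)-2\delta,\ U(s)+2\delta]}\ \max_a\big\{r(s,a)+\gamma P_{s,a}U+2\gamma\delta\,\Phi(s,a)\big\}.\tag{1}$$

The stage outputs $\mathcal B_h^\ell W$. After the last stage, STGS estimates this function at $s_0$ with root-mean-square error $\varepsilon/10$.

**Remark 1.** Formula (1) involves $U$ and the new tables, but not the previous $W$. The nesting depth of all formulas is therefore bounded independently of $\varepsilon$.

## 4 Theoretical Analysis

### 4.1 Accuracy of a Signed Table

Individual entries of a signed table can be far from $g$. Its averages over successors are nevertheless accurate.

**Lemma 2 (Signed table).** Let $B\ge\kappa^{-4}$. Step 2 uses $O(S/(\kappa^2B))$ probes and at most $2S/(\kappa\theta)$ writes. Its output satisfies
$$\mathbb E\,\mathbb E_{x\sim\mathcal D}|P_x(F-g)|\le9\kappa,\qquad \max_xP_xF^2\le\min\Big\{\theta^2,\frac{2\theta S}{\kappa B}\Big\}.$$

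When $B<\kappa^{-4}$, the first inequality is immediate, $P_xF^2\le1$, and Step 2 uses $S\le\kappa^{-4}S/B$ probes.

### 4.2 From Anchors to All Policies

A policy might steer toward the rows on which $\Phi$ is wrong. The next lemma shows that an error which the anchors do not see is reached with substantial probability from only a much smaller set of rows.

**Lemma 3 (Shrinkage).** With probability at least $1-\varepsilon$, the following holds simultaneously for all functions $u$ from cells to $[0,1]$. If $P_xu\le\eta'$ at every anchor, then
$$\#\{x:P_xu>4\eta'\}\le|\operatorname{supp}u|/A.$$

After $\ell$ applications, no exceptional cell remains. Write $(\mathcal Pu)(s)=\max_aP_{s,a}u$.

**Proposition 1 (Accuracy under every policy).** Let $z(s)=\frac12\max_a|\Phi(s,a)-P_{s,a}g|$. For small $\varepsilon$, with probability at least $1-4\varepsilon$, Steps 1–3 finish and
$$\|\mathcal P^\ell z\|_\infty\le4\ell\eta'.$$
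They use $\widetilde O(A^8S/B)$ probes and row samples.

### 4.3 Main Result: The Optimal Exponent

**Theorem 1 (Upper bound).** Under Assumption 1, for every $0\le k\le d$ and all sufficiently small $\varepsilon$, STGS estimates $V^\star(s_0)$ within $\varepsilon$ with probability at least $9/10$. It uses
$$\widetilde O\big(\varepsilon^{-p(d,k)-(2d+20)\xi}\big)$$
calls. Consequently $N(\varepsilon)\le\varepsilon^{-p(d,k)-o(1)}$ for all $K,\gamma,L$.

**Theorem 2 (Lower bound).** Let $0\le k<d$, $\gamma\in(0,1)$ and $p'<p(d,k)$. There are $K$ and $L$ such that $N(\varepsilon)\ge\varepsilon^{-p'}$ for all sufficiently small $\varepsilon$. This holds even when the rewards are known and deterministic.

Thus, for every $k<d$ and every discount factor,
$$\sup_{K,L}\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=p(d,k).$$

### 4.4 Quantifying the Gain over Tree Search

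A *tree planner* starts at the root and observes rewards. In place of each successor, it receives a fresh opaque label at which it may call the simulator again. Sparse sampling is an example.

**Theorem 3 (Separation).** Let $0\le k<d$ and $\gamma\in(0,1)$. There are $L$ and $c>0$, independent of $K\ge2$, such that every tree planner needs at least $\varepsilon^{-c\log K}$ calls under Assumption 1, for all sufficiently small $\varepsilon$.

## 5 Limitations

- **Scope of optimality.** The exponent is optimal in the worst case over $K$ and $L$. It can be smaller for a particular action count. At the endpoint $k=d$ we prove only the upper bound $\max\{2,d/2\}$.
- **Simulator access.** STGS calls the simulator at cell centres of its choice and knows $k$ and $L$. The algorithms of [21] only simulate trajectories from the root.
- **Constants.** The hidden constants and logarithmic powers grow quickly as $\xi\to0$. We make no empirical claim.

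## 6 Related Work

**Graph-based planning.** Leurent and Maillard [15] prove gains from merging in deterministic MDPs. Tran et al. [21] prove convergence in stochastic ones. In both, a node's value is computed from its own descendants, whereas STGS writes to a cell from a parent.

**Continuous-state planning.** The closest work is Belomestny's [4, 5], which also combines tables with a shallow multilevel recursion. The exponent $2$ in [5] comes from comparing a row with a nearby row in total variation, and (A-Noise) permits no such comparison. For $k=0$, the lower exponent $d+2$ already follows from [5] when $d\ge2$ and $\gamma\ge1/2$. Coarse-to-fine grids go back to Chow and Tsitsiklis [9], and recentring at an earlier value function is used by Sidford et al. [18]. Rust's random grid [17] requires known densities. Beck et al. [3] obtain polynomial bounds on general spaces, with exponents that depend on $K$ and $\gamma$.

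**Learning and testing.** Step 2 is a sampled variant of the boosting proof of the regularity lemma of Trevisan, Tulsiani and Vadhan [22]. Step 3 follows collaborative learning [7, 8, 16]. Lemma 3 uses a fingerprint argument in the manner of Kleitman and Winston [13]. Hiding informative collisions behind heavier elements is the device behind lower bounds for closeness testing [6, 23]. Kong, Valiant and Brunskill [14] showed that, in linear contextual bandits, estimating an optimal value can be cheaper than learning a policy.

## 7 Conclusion

We determined the optimal accuracy exponent for planning in Lipschitz MDPs whose noise has dimension $k<d$. Each of the first three dimensions of noise cancels one dimension of the state. In higher dimension, the cost of producing transpositions creates two further regimes. The endpoint $k=d$, the exponent for a fixed number of actions, and planners restricted to visited states remain open here.

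# Appendix

## A Results Used from the Literature

We use standard concentration and information inequalities [11, 20] and the following two results.

**Whitney extension** [19, Chapter VI, §2]. For a compact set $\mathcal C\subset\mathbb R^d$, there are finitely supported probability measures $E_s$ on $\mathcal C$, indexed by $s\in\mathbb R^d$, with two properties. For $s\in\mathcal C$, $E_s$ is the point mass at $s$. For every 1-Lipschitz $f$ on $\mathcal C$, the map $s\mapsto E_sf$ is $c_d$-Lipschitz, where $c_d$ depends only on $d$.

**Information cost of disjointness** [2]. Alice holds $X\in\{\pm\}^C$ and Bob holds $Y\in\{\pm\}^C$. Suppose that a randomized protocol decides whether $X_i=Y_i=+$ for some $i$, with error at most $1/9$ on every input. Let $\Pi$ be its transcript, including public coins. Independently for each $i$, let a fair coin $Z_i$ choose one party, whose entry is set to $-$, and let the other party's entry be uniform. Then $I(X,Y;\Pi\mid Z)\ge cC$ for an absolute constant $c>0$.

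## B Detailed Proofs

### B.1 Proof of Lemma 1

For (a), the squared error of the output is at most a constant times the sum of the squared input errors. With $n$ inputs, it suffices to estimate each to accuracy a constant multiple of $u/\sqrt n$.

For (b), put $J=\lceil\log_2(2/u)\rceil$. Let $\hat f_j$ be an estimator with error $2^{-j}$, and let $\hat f_{-1}=0$. For $Y\sim P_{s,a}$, the difference $\hat f_j(Y)-\hat f_{j-1}(Y)$ has second moment $O(4^{-j})$. Average $\lceil c'(J+1)4^{-j}u^{-2}\rceil$ independent copies, and sum over $0\le j\le J$. The means telescope, so the bias is at most $u/2$. For large $c'$ the variance is at most $u^2/4$. The cost is $O(J^2vu^{-2})$ times the logarithmic factor for $f$. ∎

### B.2 Proof of Lemma 2

Since $\kappa B/\theta\ge\sqrt B\ge1$, we have $w\ge\kappa B/(2\theta)$ and $n\le3S/(\kappa^2B)$. The number of writes $M=nw$ lies between $S/(\kappa\theta)$ and $2S/(\kappa\theta)$. The table has at most $M$ nonzero entries, each equal to $\pm\theta$. This proves the bound on $P_xF^2$.

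Number the writes $i=1,\dots,M$. Let $p_i$ be the successor law, $\sigma_i$ the sign and $Y_i$ the cell of write $i$. Let $F_i$ be the table before that write. Products of vectors below are coordinatewise.

**A smoothed table.** Define $f_1=0$ and $f_{i+1}=f_i+p_i(\theta\sigma_i-f_i)$, so that $|f_i|\le\theta$. Pointwise, $-f_i(f_i-g)\le g^2/4\le1/4$. Also $\|p_i\|_2^2\le1/B$. Hence
$$\|f_{i+1}-g\|_2^2-\|f_i-g\|_2^2\le-2\theta\sigma_i\langle p_i,g-f_i\rangle+\frac12+\frac{4\theta^2}B .$$
Summing over $i$ and using $\|g\|_2^2\le S$ gives
$$\frac1M\sum_i\sigma_i\langle p_i,g-f_i\rangle\le\frac S{2\theta M}+\frac1{4\theta}+\frac{2\theta}B\le3\kappa .$$
Within one round, each coordinate of $f$ moves by at most $2\theta w/B\le2\kappa$. Let $x^j,\sigma^j$ be the row and sign of round $j$, and let $f^j,F^j$ be the tables at its start. Then
$$\frac1n\sum_j\sigma^jP_{x^j}(g-f^j)\le5\kappa.\tag{2}$$

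**Sampling error.** Condition on all the rows $x^1,\dots,x^n$, which fixes every $p_i$. The difference $E_i=F_i-f_i$ satisfies $E_1=0$ and
$$E_{i+1}=(1-p_i)E_i+(\mathbf 1_{Y_i}-p_i)(\theta\sigma_i-F_i).$$
Therefore
$$E_e=\sum_{i<e}c_i(\mathbf 1_{Y_i}-p_i)(\theta\sigma_i-F_i),\qquad c_i=\prod_{i<i'<e}(1-p_{i'}).$$
The vectors $c_i$ are deterministic under the conditioning, and $\sigma_i,F_i$ are determined before $Y_i$ is drawn. So for each row $x$, the sum $P_xE_e$ consists of martingale differences. Telescoping gives $\sum_ip_ic_i^2\le\sum_ip_ic_i\le1$ in every coordinate. Thus
$$\mathbb E(P_xE_e)^2\le4\theta^2\sum_yP_x(y)^2\sum_ip_i(y)c_i(y)^2\le\frac{4\theta^2}B\le4\kappa^2.\tag{3}$$

**Conclusion.** Let $\Delta_j=P_{x^j}(g-F^j)$, and let $\hat\Delta_j$ be its estimate. Since $\sigma^j$ is the sign of $\hat\Delta_j$,
$$|\Delta_j|\le\sigma^j\Delta_j+2|\hat\Delta_j-\Delta_j|.$$
By (2), (3) and the accuracy of the probes, $n^{-1}\sum_j\mathbb E|\Delta_j|\le5\kappa+2\kappa+2\kappa$. The row $x^j$ is independent of $F^j$, so the left side is the expected error of the returned table. ∎

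### B.3 Proof of Lemma 3

The case $q=1$ is trivial. Otherwise put $\phi=4\log(4SK)/(B\eta')$. Then $q=2\phi A\log(2S/\varepsilon)$, and in particular $\phi<1$.

For a set $Y$ of cells, let $X(Y)=\{x:P_x(Y)\ge2\phi\eta'\}$. Note that $X(\emptyset)=\emptyset$. If $|Y|=j\ge1$ and $|X(Y)|>j/(2\phi A)$, then $X(Y)$ contains no anchor with probability at most $(\varepsilon/(2S))^j$. There are at most $S^j$ such sets $Y$. By a union bound, with probability at least $1-\varepsilon$, every $Y$ satisfies
$$X(Y)\text{ contains no anchor}\ \Longrightarrow\ |X(Y)|\le\frac{|Y|}{2\phi A}.\tag{4}$$

Assume (4), and fix $u$ as in the statement. Form $Y$ by including each cell $y$ independently with probability $\phi u(y)$. Then $BP_x(Y)$ is a sum of independent variables in $[0,1]$, with mean $B\phi P_xu$.

Since $B\phi\eta'=4\log(4SK)$, Chernoff's bounds apply as follows. A row with $P_xu\le\eta'$ enters $X(Y)$ with probability at most $1/(4SK)$. A row with $P_xu>4\eta'$ stays out of $X(Y)$ with probability at most $1/(4SK)$. By Markov's inequality, $|Y|\le2\phi|\operatorname{supp}u|$ with probability at least $1/2$.

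So there is a set $Y$ of at most this size for which $X(Y)$ contains no anchor and contains every row with $P_xu>4\eta'$. Apply (4). ∎

### B.4 Proof of Proposition 1

The expected number of anchors is $qSK\ge A$, so Step 1 aborts with probability at most $e^{-A/3}\le\varepsilon$. Otherwise there are $m=\widetilde O(A^3S/B)$ test distributions. Together with Lemma 2 and the sentence after it, this gives the cost bound.

**Accuracy on each test distribution.** The estimates in Step 3 average variables in $[0,2]$ and have bias at most $\kappa$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ they are all accurate to within $\eta$.

By Lemma 2 and Markov's inequality, the expected fraction of weight flagged in a round, given the past, is at most $9\kappa/\eta+o(1)\le1/8$. The expected final total weight is therefore at most $m(9/8)^R$. A distribution flagged $R/4$ times has weight at least $2^{R/4}$, and $2^{1/4}>9/8$. Hence, with probability at least $1-\varepsilon$, every distribution is flagged fewer than $R/4$ times.

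Fix a test distribution $\mathcal D$. At any row, at least half of the $\psi_l$ have error at least that of their median. At least $R/4$ of these come from rounds that did not flag $\mathcal D$. Thus
$$|\Phi(x)-P_xg|\le\frac4R\sum_{l:\ \mathcal D\text{ not flagged}}|\psi_l(x)-P_xg| .$$
Each summand has mean at most $3\eta$ under $\mathcal D$, so $\mathbb E_{x\sim\mathcal D}|\Phi(x)-P_xg|\le12\eta$.

**Accuracy under all policies.** Put $u_j=\mathcal P^jz$, which takes values in $[0,1]$. A maximum of $K$ nonnegative numbers is at most $K$ times their average. For every anchor $x$ and every $j<\ell$, this gives
$$P_xu_j\le\tfrac12K^{j+1}\,\mathbb E_{x'\sim\mathcal D_{x,j}}|\Phi(x')-P_{x'}g|\le\eta'.$$
Let $Z_j=\{u_j>4j\eta'\}$, and apply Lemma 3 to $u_j\mathbf 1_{Z_j}$. All but $|Z_j|/A$ rows satisfy $P_xu_j\le4(j+1)\eta'$, so $|Z_{j+1}|\le|Z_j|/A$. Finally, $S\le(2A^2/\varepsilon)^d<A^\ell$, so $Z_\ell$ is empty. ∎

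### B.5 Proof of Theorem 1

Proposition 1 is used $O(\log(1/\varepsilon))$ times, so all uses succeed with probability $1-o(1)$. We bound the error on this event.

**Error of one stage.** Assume $\|U-V^\star\|_\infty\le\delta$, and let $V_h$ be the fixed point of $\mathcal B_h$. Evaluating $V^\star$ at cell centres gives a function within $h$ of $V^\star$, with $\mathcal B_h$-residual at most $\gamma h$. Hence $\|V_h-V^\star\|_\infty\le h/(1-\gamma)$. For small $\varepsilon$, it follows that $V_h$ lies in the clipping interval of (1).

Write $W_j$ for the successive iterates. Clipping is non-expansive, so
$$|W_{j+1}-V_h|\le\gamma\,\mathcal P|W_j-V_h|+4\delta z_j.$$
The operator $\mathcal P$ is monotone and sublinear. Therefore $e_j=\|\mathcal P^\ell|W_j-V_h|\|_\infty$ satisfies
$$e_0\le2\delta,\qquad e_{j+1}\le\gamma e_j+16\ell\eta'\delta .$$
This gives $e_H=O(\eta\delta)$. Since $\|\mathcal B_h^\ell W_H-V_h\|_\infty\le e_H$, the output of the stage is within $O(\eta\delta)\le\delta/A$ of $V^\star$.

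The last output has error at most $\varepsilon/A\le\varepsilon/2$. By Chebyshev's inequality, the final estimate adds more than $\varepsilon/2$ with probability at most $1/25$.

**Prices.** Since $t\le k/2$, we have $\kappa h^{-t}/\sqrt L\le\theta\le h^{-t}/\kappa$. If $t=k/3$, then $2t=k-t$. If $t=k-d/2$, then $t+d-k=k-t$. In either case, Lemma 2 gives
$$P_xF^2=O(A^4h^{-(k-t)}).$$
The same bound holds when $B<\kappa^{-4}$. Since $\delta\le2A^2h$, a sample mean shows that $x\mapsto\delta\psi_l(x)$ has price $1+A^8h^{2-k+t}$.

Mean rewards have price one, and earlier stages have larger $h$. By Lemma 1 and Remark 1, the functions $U$ and $W$, their successor averages, and the output of the stage all have price
$$v=A^8\max\{1,h^{2-k+t}\}.$$

**Total cost.** Since $\kappa\delta\ge h/100$, a probe costs $\widetilde O(v/h^2)$ calls. By Proposition 1, the probes of a stage cost
$$\widetilde O\big(A^{16}h^{-(d-k)}\max\{h^{-2},h^{-(k-t)}\}\big)=\widetilde O(A^{16}h^{-p(d,k)}).$$
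The writes cost $\widetilde O(S/(\kappa\theta))=\widetilde O(A^4h^{-(d-t)})$. The final estimate costs $\widetilde O(v/\varepsilon^2)$. To finish, use $h\ge\varepsilon/(2A^2)$ and $p(d,k)\le d+2$. ∎

### B.6 Proof of Theorem 2

We return to unscaled rewards. Fix $\xi\in(0,1/2)$ and a large integer $b$. Put $\beta=2b$, $\Sigma=\{0,\dots,b-1\}^d$ and $Q=b^d$. Since $k<d$, we may assume that $\beta\ge c_d$ and $Q\ge4\lceil\beta^k\rceil$.

#### Embedding MDPs on strings

Identify a string $\omega\in\Sigma^{\mathbb N}$ with the point $\sum_{i\ge1}2\omega_i\beta^{-i}$. These points form a compact set $\mathcal C\subset[0,1]^d$. Strings that share their first $i$ digits are at distance at most $\beta^{-i}$. Strings that do not are at distance at least $\beta^{-i}$.

Suppose that an MDP on $\mathcal C$ has known 1-Lipschitz rewards and satisfies:

- **(E1)** its transitions are $1/\beta$-Lipschitz in $W_1$;
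- **(E2)** every transition gives mass $O(\beta^{-ki})$ to every prefix of length $i$.

Extend the rewards to the cube as 1-Lipschitz functions with values in $[0,1]$. Extend the transitions by $P_{s,a}=\sum_\omega E_s(\omega)P_{\omega,a}$. Whitney extension and Kantorovich duality give (A-Lip). A cube of side below $\beta^{-i}$ meets at most one prefix class of length $i$, so (E2) gives (A-Noise).

The extension leaves values on $\mathcal C$ unchanged. A call outside $\mathcal C$ can be simulated by one call inside it. It therefore suffices to prove lower bounds on $\mathcal C$.

By coupling, the following condition on an action implies (E1) for that action:

- **(E1′)** if two strings share their first $i\ge0$ digits, then the first $i+2$ digits of their successors have the same law.

#### The selector

Let $J$ be a large even integer, and put $h=\beta^{-J}$. Call the first digit of a string its *tag*, and reserve three tags $0,1,2$.

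Put $n=\lfloor Q/\lceil\beta^k\rceil\rfloor$ and identify a subset of $\Sigma$ with $[n]\times[\lceil\beta^k\rceil]$. Call the first component of a digit its *control*. Digits outside the subset have control $1$. The *control sequence* of a string with tag $0$ lists the controls of its remaining digits. All other strings have control sequence $(1,1,\dots)$. The root has tag $0$ and control sequence $(n,n,\dots)$.

A *steering action* is a pair in $[n-1]^2$. It sets the tag to $0$, prepends the pair to the control sequence, and draws all second components independently and uniformly. These actions satisfy (E1′) and (E2).

A string is *live* if its first $J$ controls differ from $n$ and the next one equals $n$. Its *index* consists of those first $J$ controls. There are $C=(n-1)^J$ indices. From the root, live strings occur only after exactly $J/2$ initial steering actions, and every index can be reached in this way. Liveness and index depend only on the first $J+2$ digits.

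#### The exponent $d+2-k$

Give rewards $1/(2\beta)$ and $1/\beta$ to tags $0$ and $1$, and reward zero to other tags. Add an *exit action*, which chooses tag $1$ or $2$ with equal probability and draws the other digits uniformly. In this reference model, every action has expected next reward $1/(2\beta)$.

In alternative $i$, raise the probability of tag $1$ by $\rho=\beta^{-(J+3)}$ at live strings of index $i$. Strings with different exit laws are at distance at least $\beta\rho$, so (E1) holds. Condition (E2) is clear. The root value rises by at least
$$G_1=\gamma^{J/2+1}\rho/\beta.$$

Consider a planner with $T$ calls. In the reference model, some index receives at most $T/C$ exit calls in expectation. By the chain rule, the divergence between the reference transcript and that alternative's transcript is $O(\rho^2T/C)$. If $G_1\ge3\varepsilon$, the planner must distinguish the two models. Pinsker's inequality then gives
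$$T=\Omega(Ch^{-2}).\tag{5}$$

#### The exponent $d-t$: construction

Keep the selector, and replace the exit action and rewards as follows. Put
$$m=Q^J,\quad B=J\beta^{kJ},\quad D=\lceil\xi J\rceil,\quad\lambda=Q^{-2/\xi},\quad K_0=\lceil2e^{2/\lambda}/\lambda\rceil .$$
For large $J$ we have $B\le m/4$ and $2m\lambda^{D-1}\le1$. Consider a planner with $T\le m/8$ calls. By padding, assume $T\ge J$. Put $\Lambda=m/(2T+B)\ge2$.

We build two independent random *locks*, with tags $1$ and $2$. A lock has $m$ *addresses* $v\in\Sigma^J$. Independently, each address is *heavy* with probability $1/\Lambda$ and *light* otherwise. Heavy addresses have weight $\Lambda$, and light ones have weight $1$.

Reserve two digits as *markers* $+$ and $-$. In a string with the lock's tag, the next $J$ digits give its address $v$. If the first marker among the positions $J+2+2j$, $1\le j\le D$, occurs at $j$, the string belongs to *node* $(v,j)$. If there is no such marker, it belongs to no node.

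Each node with $j<D$ has an independent uniform orientation $\chi(v,j)\in\{\pm\}$ and an independent uniform key in $[K_0]$. Set $\chi(v,D)=+$. A string is *good* if its marker equals the orientation of its node, and *bad* if it is the opposite marker.

A *draw into layer $j$ with label $\sigma\in\{\pm\}$* is generated as follows:

1. Write the lock's tag, and draw an address $v$ with probability proportional to its weight.
2. Let $\nu=+$ if $v$ is light. Let $\nu$ be a fresh uniform sign if $v$ is heavy.
3. Put the marker $\sigma\chi(v,j)\nu$ at position $J+2+2j$, and fill all remaining positions with uniform non-marker digits.

An *empty draw* is generated in the same way, with no marker inserted.

Each lock has $K_0$ *key actions*. At a string in layer $j<D$ of that lock, a key action makes a draw into layer $j+1$. The label is $+$ if the string is good and the key is correct, and $-$ otherwise. Everywhere else, the action makes an empty draw from that lock.

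Given $X,Y\in\{\pm\}^C$, the exit action picks one of the two locks uniformly. At a live string of index $i$, it draws into layer $1$, with label $X_i$ in lock $1$ and label $Y_i$ in lock $2$. Everywhere else it makes an empty draw.

The reward is $r_0=\beta^{-(J+2+2D)}$ at good strings of layer $D$, and zero elsewhere. It is known and 1-Lipschitz. The number of actions is independent of $J$.

**Condition (E1′).** Suppose that two strings have different laws under a key action. Let $j$ be the least layer of that lock which either occupies. They share at most $J+1+2j$ initial digits, while the first $J+3+2j$ digits of their successors have the same law. For the exit action, the same argument applies with $j=0$.

**Condition (E2).** By Chernoff's bound, with probability $1-o(1)$, every address prefix of length $i\le J$ has at most $6mQ^{-i}/\Lambda+2\log_2m$ heavy extensions. The total weight is at least $m$. The mass of the prefix is then at most
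$$7Q^{-i}+2\log_2(m)/B=O(\beta^{-ki}).$$
All later digits except possibly one are uniform on $Q-2\ge\beta^k$ symbols. So (E2) holds, with a constant independent of $J$.

**The value gap.** Let $\mu$ be the fraction of a lock's weight on light addresses. With probability $1-o(1)$ there are at most $1.1m/\Lambda$ heavy addresses, and then $\mu\ge1/4$.

A draw with label $\pm$ is good with probability $(1\pm\mu)/2$. Inside a lock, any action other than one of its keys forfeits all later reward. By backward induction, the expected values $y^\pm$ of a draw into layer $1$ depend on the lock only through $\mu$, and
$$y^+-y^-=\mu^D\gamma^{D-1}r_0.$$
Using subscripts for the two locks,
$$V^\star(s_0)=\tfrac12\gamma^{J/2+1}\max_i\big(y_1^{X_i}+y_2^{Y_i}\big).$$
If $X_i=Y_i=+$ for some $i$, the value equals $\frac12\gamma^{J/2+1}(y_1^++y_2^+)$. Otherwise it is smaller by at least
$$G_2=\tfrac12\gamma^{J/2+D}4^{-D}r_0 .$$

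#### The information released by one lock

We simulate a lock from a list. Put $\tau=2T/m$. Given the weights, draw independent counts $N_v\sim\mathrm{Poisson}(\tau\cdot\mathrm{weight}(v))$. List each address $N_v$ times, in uniformly random order, and attach a sign $\nu$ to each entry as above. Successive draws use successive entries. If the list runs out, the simulator returns a fixed symbol.

The length of the list is Poisson with mean at least $2T$. So for $T$ calls, this simulator can be coupled to agree with the true one with probability $1-o(1)$.

**Lemma 4 (Lock information).** Let $X$ have any distribution. Let an adaptive strategy make at most $T$ calls to the list simulator, and assume that $X$, the lock and the strategy's coins are independent. The transcript $\Pi$, including those coins, satisfies
$$I(X;\Pi)\le1+44\,T^2(2T+B)/m^2.$$

*Proof.* Condition on the strategy's coins and on the list of addresses. Both are independent of $X$, so this can only increase the information. Given the list, the types of different addresses are independent, and the law of each type depends only on $N_v$.

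*Repeated addresses.* Since $\tau\Lambda\le1$, the probability that $v$ is light given $N_v=j\ge2$ satisfies
$$\pi_j\le\frac{e^{-\tau}\tau^j}{\Lambda^{-1}e^{-\tau\Lambda}(\tau\Lambda)^j}\le\frac e\Lambda .$$
Let $\mathbb P'$ be the law obtained by replacing all signs at repeated addresses by independent uniform signs. For an address listed $j$ times, the true signs have $\chi^2$-divergence at most $\pi_j^22^j$ from uniform signs. The Kullback–Leibler divergence is no larger, and it adds over addresses.

Note that $\mathbb P(N_v=j)\,\pi_j\le\tau^j/j!$. Data processing, followed by averaging over the list, gives
$$\mathbb E\log\frac{\mathbb P(\Pi\mid X)}{\mathbb P'(\Pi\mid X)}\le\frac{em}\Lambda\sum_{j\ge2}\frac{(2\tau)^j}{j!}\le\frac{4em\tau^2}\Lambda\le\frac{44\,T^2(2T+B)}{m^2}.\tag{6}$$

*Addresses listed once.* Such an address is heavy with probability at least $1/(1+e)>1/4$. Its sign therefore has a law $\varphi$ with $1\le\varphi(+)/\varphi(-)\le7$.

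Fix a transcript. Under $\mathbb P'$, only nonempty draws at addresses listed once contribute nonconstant likelihood factors. Each node receives at most one such draw, so these draws form a forest.

For a node $u$ that receives such a draw, let $Z_u(\sigma)$ be the likelihood of that marker and of all markers below it in the forest, given that the draw had label $\sigma$. Put $\mathsf m_u=\log(Z_u(+)/Z_u(-))$. In layer $D$ we have $|\mathsf m_u|\le\log7<2$.

In an earlier layer, calls at $u$ are indexed by a marker $e$ and a key $a$. Let $l_{e,a}$ be the sum of $\mathsf m$ over the children obtained from the pair $(e,a)$. Exactly one of the $2K_0$ pairs has label $+$, and this pair is uniformly distributed. If the marker observed on arrival at $u$ is $e$, then
$$Z_u(\sigma)\ \propto\ \varphi(e\sigma)\sum_a\exp(l_{+,a})+\varphi(-e\sigma)\sum_a\exp(l_{-,a}).$$
Hence $|\mathsf m_u|\le2$. Moreover, $|\mathsf m_u|$ is at most the absolute log-ratio of the two sums.

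Put $x=\sum_{e,a}|l_{e,a}|$. Each sum, divided by $K_0$, lies between $\exp(-x/K_0)$ and $1+(\exp(x)-1)/K_0$. Therefore
$$|\mathsf m_u|\le\min\{2,\ 2x\exp(x)/K_0\}\le\lambda x\le\lambda\sum_{u'\text{ child of }u}|\mathsf m_{u'}|.$$
For the middle inequality, treat the cases $x\ge2/\lambda$ and $x<2/\lambda$ separately.

It follows that the sum of $|\mathsf m_u|$ over layer $1$ is at most $2m\lambda^{D-1}\le1$. The vector $X$ enters the likelihood only through the labels of draws into layer $1$. With $X^0=(-,\dots,-)$, every transcript therefore satisfies
$$\mathbb P'(\Pi\mid X)\le\exp(1)\,\mathbb P'(\Pi\mid X^0).\tag{7}$$
The mutual information is at most $\mathbb E\log[\mathbb P(\Pi\mid X)/\mathbb P'(\Pi\mid X^0)]$. Combining (6) and (7) proves the lemma. ∎

#### Reduction from disjointness

Suppose that $G_2\ge3\varepsilon$. Alice holds $X$ and privately simulates lock $1$. Bob holds $Y$ and privately simulates lock $2$. They run the planner together. The owner of a lock announces the address and marker of each draw, and all other randomness is public.

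At the end, each party announces the number of heavy addresses in their lock. This determines $y_1^\pm$ and $y_2^\pm$. The planner's estimate then decides disjointness, with error at most $1/10+o(1)\le1/9$ on every input.

Under the distribution of Appendix A, $X$ and $Y$ are independent given $Z$. For the transcript $\Pi$ before the final announcements, this gives
$$I(X,Y;\Pi\mid Z)\le I(X;\Pi\mid Y,Z)+I(Y;\Pi\mid X,Z).$$
Lemma 4 bounds each term, with the other party treated as part of the strategy. The final announcements add at most $2\log(m+1)$. Hence
$$cC\le2+88\,T^2(2T+B)/m^2+2\log(m+1).$$
Since $C\ge3^J$, the first and last terms on the right are negligible. Including the case $T>m/8$, we obtain
$$T=\Omega\Big(\min\big\{m,\ (Cm^2)^{1/3},\ m\sqrt{C/B}\big\}\Big).\tag{8}$$

#### Conclusion

Choose $b$ large in terms of $\xi,d,k,\gamma$. Then, for all large $J$,
$$m\ge h^{-d+\xi},\qquad C\ge h^{-(d-k)+\xi},\qquad B\le h^{-k-\xi},\qquad G_1,G_2\ge h^{1+3\xi}.$$
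Let $J$ be the largest even integer with $h^{1+3\xi}\ge3\varepsilon$. The larger of the bounds (5) and (8) is
$$\Omega\big(h^{-p(d,k)+2\xi}\big)=\Omega\big(\varepsilon^{-(p(d,k)-2\xi)/(1+3\xi)}\big).$$
In both constructions, $K$ and $L$ are independent of $\varepsilon$. Taking $\xi$ small proves the theorem. ∎

### B.7 Proof of Theorem 3

Use the embedding of Section B.6, with $b$ depending only on $d$ and $k$. A string is in layer $j$ if its first marker among positions $2,4,\dots,2D+2$ is at position $2j$. The root is in layer $1$ with marker $+$.

Fix keys $a_1,\dots,a_D\in[K]$. From layer $j\le D$, the successor has a marker at position $2j+2$ and uniform non-marker digits elsewhere. The new marker is $+$ exactly when the current marker is $+$ and the action is $a_j$. From any other string, all digits of the successor are uniform non-markers. The reward is $\beta^{-(2D+2)}$ in layer $D+1$ with marker $+$, and zero elsewhere.

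Conditions (E1′) and (E2) hold as in Section B.6, with constants independent of $K$ and $D$. The root value is $G=\gamma^D\beta^{-(2D+2)}$. In a reference model where no key is correct, the root value is $0$.

A tree planner observes only zero rewards until it has played the whole key sequence. In the reference model, $T$ calls try at most $T$ complete sequences. For uniformly random keys, the two runs can therefore be coupled to differ with probability at most $T/K^D$. If $G\ge3\varepsilon$, success in both models requires $T\ge\frac45K^D$.

The largest admissible $D$ is $\log(1/\varepsilon)/\log(\beta^2/\gamma)-O(1)$. The claim follows with $c=1/(2\log(\beta^2/\gamma))$. ∎
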